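# Variogram estimation when the trend varies on the scale of the errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias-corrected variogram estimator of Bliznyuk, Carroll, Genton and Wang is consistent on a lattice when the trend is stretched along with the expanding domain. We show that this separation of scales can be dropped when the sites are drawn from a smooth positive density. We consider compact continuous families with almost everywhere continuous spectral densities, and errors with four moments and asymptotically uncorrelated squared increments. In this setting we give a necessary and sufficient condition for consistent estimation over every ball of $\alpha$-smooth trends. For the Matérn family of smoothness $\nu$ it reads $\alpha>\nu+1$. On a lattice, no family with two members has this property. For a regular class of isotropic families we then find the minimax rate of each parameter, in every dimension and at every trend scale at which the rate is polynomial. The class includes the Matérn family with known $\nu$, provided that there is a nugget or $\nu<1$. The rates are attained by least squares with a polynomial offset.

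**Keywords and phrases:** Bias, Covariance function, Identifiability, Minimax rate, Nonparametric regression, Random design.

## 1. INTRODUCTION

We study how well the covariance parameter $\phi$ of a stationary error field $\epsilon$ can be estimated in the model

$$y(x_i)=g(x_i)+\epsilon(x_i),\qquad i=1,\dots,n, \tag{1}$$

where $g$ is an unknown smooth trend. The sites lie in the expanding cube $\Omega=[0,N]^d$, $N=n^{1/d}$, so there is one site per unit volume.

Earlier work falls into two groups. The first allows dependent errors and uses either differences [4, 12] or residuals [10, 13]. Our starting point is Bliznyuk et al. [4]. Extending [18], they regress $s_{ij}=\{y(x_i)-y(x_j)\}^2$ on the variogram plus a multiple of the squared lag. Their Proposition 1 gives consistency on a lattice, without a rate. In this group the trend has the form $g_0(x/N)$, so its contribution at any fixed lag vanishes even without a correction.

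The second group finds minimax rates for the variance of independent errors. For $\alpha$-smooth $g_0$, the mean squared error is of order $n^{-1}\vee n^{-4\alpha/d}$ on a lattice [5, 20]. At random sites, $n^{-1}\vee n^{-8\alpha/(d+4\alpha)}$ is attainable under conditions on the design density [15, 17]. Rough densities are treated in [2, 9]. These results concern one parameter that enters the covariance linearly.

Here the trend may vary on any scale between $1$ and $N$. Theorem 1 determines exactly which variogram families can be estimated consistently when the trend is not stretched at all. Theorems 2 and 3 replace consistency by matching upper and lower bounds for each parameter of a regular isotropic family, including an unknown range. Two familiar principles lie behind these results. Random sampling avoids aliasing [16], and covariance parameters can be read from the irregular terms of the variogram, as in fixed-domain asymptotics [1, 6, 14]. In contrast with the fixed-domain setting, our sampling intensity stays bounded.

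Section 2 constructs the estimators and states the results. Section 3 applies them to standard families, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. BIAS-CORRECTED ESTIMATION AT ANY TREND SCALE

### 2.1 Trends, designs and errors

Let $\Delta_hg(x)=g(x+h)-g(x)$. For $\alpha>0$ put $\bar\alpha=\lfloor\alpha\rfloor+1$, and define the Hölder–Zygmund norm of a continuous function on $\mathbb R^d$ by

$$\|g\|_\alpha=\sup_x|g(x)|+\sup_{x,\,h\ne0}|h|^{-\alpha}|\Delta_h^{\bar\alpha}g(x)|.$$

For $L>0$, the trends of scale $\ell\in[1,N]$ form the class $\mathcal G(\alpha,L,\ell)=\{g:\|g(\ell\,\cdot)\|_\alpha\le L\}$. It is largest when $\ell=1$. The trends of [4] are covered by $\alpha=1$ and $\ell=N$.

The *lattice design* is $\{1,\dots,N\}^d$. In the *scattered design*, the $x_i/N$ are independent of each other and of $\epsilon$, with an unknown density $p$ on $[0,1]^d$. We assume that $p\ge c_0$ and that $p$ has an extension with $\|p\|_\alpha\le C_0$, where $0<c_0\le1\le C_0$ are given.

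The field $\epsilon$ is centered, and its moments up to order four are finite and shift invariant. Its finite-dimensional laws are measurable in the sites. Its covariance is

$$C(h;\phi)=\tau(\phi)1\{h=0\}+\int\cos(\omega\cdot h)f(\omega;\phi)\,d\omega,\qquad\phi\in\Phi,$$

with nugget $\tau\ge0$ and even spectral density $f$. The variogram is $\gamma(h;\phi)=2\{C(0;\phi)-C(h;\phi)\}$.

### 2.2 The bias of the variogram cloud

Fix a nonzero $C^\infty$ taper $w\ge0$ with compact support in $(0,1)^d$. Put $w_i=w(x_i/N)$ and $v(x)=(wp)(x/N)$. In the scattered design, for bounded integrable $K$,

$$E\Big\{\frac1{n-1}\sum_{i\ne j}w_iw_jK(x_j-x_i)s_{ij}\Big\}=\int K(h)\{\gamma(h;\phi)P(h)+G(h)\}\,dh, \tag{2}$$

where

$$P(h)=\frac1n\int v(x)v(x+h)\,dx,\qquad G(h)=\frac1n\int v(x)v(x+h)\{\Delta_hg(x)\}^2dx.$$

Both $P$ and $G$ are linear combinations of the cross-correlations

$$h\mapsto n^{-1}\int A(x)B(x+h)\,dx,\qquad A,B\in\{v,\,vg,\,vg^2\}. \tag{3}$$

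Cross-correlation doubles smoothness, a fact used for quadratic functionals in [11]. The trend therefore obscures only the $2\alpha$-smooth part of the variogram.

### 2.3 A necessary and sufficient condition for consistency

Consider pairs $(W_k,M_k)$, $k\ge1$, in which $W_k$ is a positive integer and $M_k$ is a smooth even function with $|M_k|\le1$. We require $M_k$ to vanish on $\{|\omega|\le W_k\}$ and to equal a constant $M_k(\infty)$ outside a bounded set. Since $L^1$ is separable, the sequence can be chosen so that

$$\sup_{k:W_k=W}\Big|\tau M_k(\infty)+\int M_kb\Big|=|\tau|+\int_{|\omega|>W}|b| \tag{4}$$

for every positive integer $W$, real $\tau$ and even $b\in L^1$. Let $K_k$ have Fourier transform $M_k(\infty)-M_k$, and let $K_0$ be the standard normal density. Define

$$\Gamma_k(\phi)=\int K_k\gamma(\cdot\,;\phi)=2\tau(\phi)M_k(\infty)+2\int M_kf(\cdot\,;\phi),$$

$$T_k=\frac{\sum_{i\ne j}w_iw_jK_k(x_j-x_i)s_{ij}}{\sum_{i\ne j}w_iw_jK_0(x_j-x_i)},$$

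with $0/0=0$. Our first estimator minimizes over $\Phi$ the criterion

$$\sum_{k\ge1}2^{-k}\min\Big[1,\big\{W_k^{2\alpha}|T_k-\Gamma_k(\phi)|-B_0\big\}_+\Big]. \tag{5}$$

The constant $B_0$ is the bias bound (13), and depends only on $d,\alpha,L,w,c_0,C_0$. Minimizers are always chosen measurably.

**Theorem 1.** *Let $\Phi$ be a compact Euclidean set, let $\phi\mapsto(\tau,f)\in\mathbb R\times L^1$ be continuous, and let each $f(\cdot\,;\phi)$ be continuous almost everywhere. Consider the conditions*

**B1:** $\operatorname{cov}[\{\Delta_h\epsilon(0)\}^2,\{\Delta_{h'}\epsilon(x)\}^2]\to0$ *as $|x|\to\infty$, for all $h,h'$.*

**B2:** *For all $\phi\ne\phi'$,*

$$\sup_{W\ge1}W^{2\alpha}\Big\{|\tau(\phi)-\tau(\phi')|+\int_{|\omega|>W}|f(\omega;\phi)-f(\omega;\phi')|\,d\omega\Big\}=\infty.$$

*(a) Suppose that B2 holds and the design is scattered. For every $L$, the minimizer of (5) converges in probability to the true parameter, for every sequence of trends in $\mathcal G(\alpha,L,1)$ and every error field satisfying B1.*

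*(b) Suppose that B2 fails and the design is scattered. For all large $L$, no estimator is consistent for every $\phi$, every fixed $g\in\mathcal G(\alpha,L,1)$ and every error field satisfying B1.*

*(c) In the lattice design, the conclusion of (b) holds whenever $\Phi$ has at least two points.*

The proof is in Appendices A.2 and A.3. Neither isotropy nor summability of the covariance is needed.

### 2.4 Variogram cloud estimator with a polynomial offset

Rates require more structure. Call $b$ a *symbol of index $\kappa$* if $|\partial^\iota b(\omega)|\le C_\iota(1+|\omega|)^{-d-\kappa-|\iota|}$ for every multi-index $\iota$. Fix an integer $m\ge1$.

**B3:** $\Phi$ is a compact box with nonempty interior. Its coordinates carry known exponents $0\le\kappa_1<\kappa_2<\cdots$, with $\kappa_1<2$ and with least positive exponent $\kappa_+$. The following hold uniformly on $\Phi$.

1. If $\kappa_1=0$, then $\tau=\phi_1>0$ and $f$ does not depend on $\phi_1$. Otherwise $\tau=0$.
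2. $f$ is a radial symbol of index $\kappa_+$, and $(1+|\omega|)^{d+\kappa_+}f$ is bounded away from zero.
3. If $\kappa_r>0$, then $\partial f/\partial\phi_r$ is continuous in $\phi$ and is a symbol of index $\kappa_r$. Moreover, $|\omega|^{d+\kappa_r}\partial f/\partial\phi_r$ tends to a constant $c_r\ne0$ as $|\omega|\to\infty$.

**B4:** For all $x$ and $0<|h|,|h'|\le m$,

$$\big|\operatorname{cov}[\{\Delta_h\epsilon(0)\}^2,\{\Delta_{h'}\epsilon(x)\}^2]\big|\le C_1|h|^{\kappa_1}|h'|^{\kappa_1}(1+|x|)^{-d-1}.$$

Under B3, $\phi_r$ governs the irregular term of order $|h|^{\kappa_r}$ in the variogram; compare the spectral expansions of [6]. We now write $\gamma$ as a function of distance. Gaussian fields satisfying B3 also satisfy B4 when $C_1$ is large enough (Appendix A.1).

Choose an integer $q\ge0$ with $2q+2>\max(2\alpha,\max_r\kappa_r)$. Let $\mathcal P=\operatorname{span}\{a^2,a^4,\dots,a^{2q}\}$ and $a_{ij}=|x_i-x_j|$. For the scattered design and a radius $t$, let $\widehat\phi$ be obtained by minimizing

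$$\sum_{t/2\le a_{ij}\le t}w_iw_j\{s_{ij}-\gamma(a_{ij};\phi)-\pi(a_{ij})\}^2 \tag{6}$$

over $\phi\in\Phi$ and $\pi\in\mathcal P$. For $q=1$ this is the regression of [4], with taper weights and a different choice of pairs.

On the lattice, let $u$ be the first coordinate vector and put

$$S_k=n^{-1}\sum_{x_j-x_i=ku}w_iw_js_{ij},\qquad P_k=n^{-1}\sum_{x_j-x_i=ku}w_iw_j.$$

There we minimize $\sum_{k=1}^m\{S_k-P_k\gamma(k;\phi)-\pi(k)\}^2$. We assume a quantitative form of assumption A2 of [4]: for some $c_*>0$ and all $\phi,\phi'$,

$$\min_{\pi\in\mathcal P}\sum_{k=1}^m\{\gamma(k;\phi)-\gamma(k;\phi')-\pi(k)\}^2\ge c_*|\phi-\phi'|^2. \tag{7}$$

Finally, set $Q=\max(1,n\ell^{-4\alpha})$ and

$$e_r=\begin{cases}\dfrac{d+2\kappa_r-2\kappa_1}{d+4\alpha-2\kappa_1}&\text{if the design is scattered and }\kappa_r<2\alpha,\\[2mm]1&\text{otherwise.}\end{cases} \tag{8}$$

**Theorem 2.** *Assume B3 and B4. There are constants $C$, $n_0$ and $t_0\in(0,1]$ such that the following hold for $n\ge n_0$, uniformly in $\ell\in[1,N]$, $g\in\mathcal G(\alpha,L,\ell)$, $\phi$, $p$ and the error law.*

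*(a) In the scattered design, for all $0<t\le t_0$ and all $r$,*

$$E(\widehat\phi_r-\phi_r)^2\le Ct^{-2\kappa_r}\big\{(t/\ell)^{4\alpha}+t^{2\kappa_1-d}/n\big\}. \tag{9}$$

*The bound is $O(Q^{e_r}/n)$ if we take $t=t_0Q^{-1/(d+4\alpha-2\kappa_1)}$ when $\kappa_r<2\alpha$, and $t=t_0$ otherwise.*

*(b) In the lattice design, (7) implies $E|\widehat\phi-\phi|^2\le CQ/n$.*

The proof is in Appendix A.4.

### 2.5 Optimality of the rates

**Theorem 3.** *Assume B3, Gaussian errors, and either the lattice design or the uniform scattered design. Fix $r$ and $\eta>0$. There is $c'>0$ such that, for all large $n$ and all $\ell\in[1,N]$ with $Q^{e_r}/n\le n^{-\eta}$,*

$$\inf_{\widetilde\phi_r}\ \sup_{\phi\in\Phi,\ g\in\mathcal G(\alpha,L,\ell)}E(\widetilde\phi_r-\phi_r)^2\ge c'\,Q^{e_r}/n.$$

*The infimum is over all estimators. The bound persists when the other coordinates of $\phi$ are known.*

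The proof is in Appendix A.5. When $e_r<1$, the restriction on $\ell$ holds automatically with $\eta=1-e_r$. When $e_r=1$, it asks that $\ell$ be at least a positive power of $n$. At the scale $\ell=N$ of [4], the root-$n$ rate is therefore attainable exactly when $\alpha\ge d/4$, assuming (7) on the lattice.

## 3. EXAMPLES

### 3.1 Consistency

The Matérn spectral density is a constant multiple of $\sigma^2\lambda^{2\nu}(\lambda^2+|\omega|^2)^{-\nu-d/2}$. Fix any $\nu>0$, and let $(\sigma^2,\lambda)$ range over a compact subset of $(0,\infty)^2$ with nonempty interior. The integral in B2 has order $W^{-2\nu}$ if the two values of $\sigma^2\lambda^{2\nu}$ differ, and order $W^{-2\nu-2}$ otherwise. Hence B2 holds exactly when $\alpha>\nu+1$. For the exponential variogram used in [4], the threshold is $3/2$.

The spherical variogram in $\mathbb R^3$ also begins with terms in $|h|$ and $|h|^3$, but its threshold is different. With range $a$, its spectral density is a constant multiple of $(\sigma^2/a)|\omega|^{-4}\cos^2(a|\omega|/2)+O(|\omega|^{-5})$. The integral in B2 has order $W^{-1}$ for any two distinct parameters, so B2 holds exactly when $\alpha>1/2$. For the squared exponential family, B2 fails for every $\alpha$.

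### 3.2 Rates

Parameterize the Matérn family by $\theta_1=\sigma^2\lambda^{2\nu}$ and $\theta_2=\sigma^2\lambda^{2\nu+2}$, ranging over a box in $(0,\infty)^2$. Then $f\propto\theta_1(\theta_2/\theta_1+|\omega|^2)^{-\nu-d/2}$. Differentiation verifies B3 with exponents $(2\nu,2\nu+2)$ when $\nu<1$. With a nugget, it verifies B3 with exponents $(0,2\nu,2\nu+2)$ for every $\nu$. Condition (7) holds for large $m$ (Appendix A.6).

Both $\sigma^2$ and $\lambda$ are smooth in $(\theta_1,\theta_2)$, with nonzero derivative in $\theta_2$. They therefore share the minimax rate of $\theta_2$.

For instance, take the exponential variogram without nugget, scattered sites and $\ell=1$. The minimax mean squared errors have the following orders.

| Parameter | Condition | Order |
|---|---|---|
| $\sigma^2\lambda$ | $\alpha>1/2$ | $n^{-(4\alpha-2)/(d+4\alpha-2)}$ |
| $\sigma^2$ and $\lambda$ | $\alpha>3/2$ | $n^{-(4\alpha-6)/(d+4\alpha-2)}$ |

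In the plane with $\alpha=2$, these are $n^{-3/4}$ and $n^{-1/4}$.

## 4. DISCUSSION AND EXTENSIONS

At scattered sites, the offset of [4] does more than reduce a bias that would vanish anyway. With enough even powers and a shrinking radius, it separates the variogram from a trend of comparable size and scale, at the optimal rate.

The negative parts of Theorem 1 use non-Gaussian errors, which [4] also allows. We do not claim them for the Gaussian submodel. The rate theorems require isotropy and known exponents, and they exclude Matérn fields with $\nu\ge1$ and no nugget. The radius depends on $\alpha$ and $\ell$, and a data-driven choice remains to be studied. Finally, the results for independent errors [2, 9, 15] suggest that the smoothness of $p$ can be weakened, but not always removed.

## APPENDIX A

### A.1 Preliminaries

We write $\lesssim$ for inequality up to a constant, and $\widehat A(\omega)=\int A(x)e^{-i\omega\cdot x}dx$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $|\omega|\le1/2$ and to $0$ for $|\omega|\ge1$. We use the following standard facts.

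* Differences of any integer order above $\alpha$ define a norm equivalent to $\|\cdot\|_\alpha$, and $\|\cdot\|_{\alpha'}\lesssim\|\cdot\|_\alpha$ for $\alpha'<\alpha$ [19].
* Products, and composition with a fixed smooth function, preserve boundedness in $\|\cdot\|_\alpha$ [3, Section 2.8].
* Whitney's inequality [8, Chapter 6]: on an interval, a continuous function lies within $C_k$ times its largest $k$th difference of some polynomial of degree below $k$.
* By integration by parts, the Fourier transform of a symbol is smooth away from the origin and decays rapidly with all its derivatives. The bounds depend only on the symbol constants.

Summing $2^{-j\alpha}\min(1,2^j|h|)^{\bar\alpha}$ over $j\ge0$ also gives

$$|\partial^\iota Z_j|\le A\,2^{j(|\iota|-\alpha)}\ \ (j\ge0,\ |\iota|\le\bar\alpha)\quad\Longrightarrow\quad\Big\|\sum_jZ_j(\ell\,\cdot)\Big\|_\alpha\lesssim A\ell^\alpha. \tag{10}$$

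Under B3, $\gamma(h)\lesssim|h|^{\kappa_1}$. For $0<|h|,|h'|\le m$ it follows that

$$|\operatorname{cov}\{\Delta_h\epsilon(0),\Delta_{h'}\epsilon(x)\}|\lesssim(|h||h'|)^{\kappa_1/2}(1+|x|)^{-d-1}. \tag{11}$$

To see this, use Cauchy–Schwarz for $|x|\le3m$, and the decay of the second derivatives of the covariance elsewhere. For centered jointly Gaussian variables, $\operatorname{cov}(X^2,Y^2)=2\operatorname{cov}(X,Y)^2$. Thus (11) gives B4 for Gaussian errors.

**Lemma 1.** *In the scattered design, let $K$ be even, bounded and integrable. Let $z(x,h)$ be a random field independent of the sites, with $Ez(x,h)^2\le S^2$ whenever $K(h)\ne0$. The variance of $(n-1)^{-1}\sum_{i\ne j}w_iw_jK(x_j-x_i)z(x_i,x_j-x_i)$ is at most a constant times*

$$\frac{S^2}n\big(\|K\|_{L^2}^2+\|K\|_{L^1}^2\big)+\frac1{n^2}\iint_{\Omega^2}\iint\big|K(h)K(h')\operatorname{cov}\{z(x,h),z(x',h')\}\big|\,dh\,dh'\,dx\,dx'. \tag{12}$$

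*Proof.* Each site has density $O(1/n)$. Expand the variance over two index pairs. The $O(n^2)$ terms with two common indices have covariance $O\{S^2(\|K\|_{L^2}^2/n+\|K\|_{L^1}^2/n^2)\}$. The $O(n^3)$ terms with one common index have covariance $O(S^2\|K\|_{L^1}^2/n^2)$. For disjoint pairs, the conditional means given the sites are independent. Only the expected conditional covariance remains, and it gives the integral. ∎

### A.2 Proof of Theorem 1(a)

Each function $A$ in (3) is supported in $\Omega$ and satisfies $\|A\|_\alpha\lesssim1$. For $|\omega|>W$, the average of $|e^{i\omega\cdot h}-1|^{2\bar\alpha}$ over $|h|\le1/W$ is bounded away from zero. By Plancherel's identity,

$$\int_{|\omega|>W}|\widehat A|^2\lesssim\sup_{|h|\le1/W}\|\Delta_h^{\bar\alpha}A\|_{L^2}^2\lesssim nW^{-2\alpha}.$$

By (3) and Cauchy–Schwarz, $\int_{|\omega|>W}|\widehat G|\lesssim W^{-2\alpha}$. Since $G(0)=0$, we have $\int K_kG=-(2\pi)^{-d}\int M_k\widehat G$. Also $P(0)\ge c_0^2\int w^2$. Hence there is a constant $B_0$ such that, for all $k$ and $n$,

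$$W_k^{2\alpha}\Big|\int K_kG\Big|\Big/P(0)\le B_0. \tag{13}$$

Fix $k$. Apply Lemma 1 separately to $z=(\Delta_h\epsilon)^2$, $\Delta_hg\,\Delta_h\epsilon$, $(\Delta_hg)^2$ and $1$. The covariances in (12) are bounded. For fixed $h,h'$ they tend to zero as $|x-x'|\to\infty$, uniformly in $g$, by B1 and the Riemann–Lebesgue lemma. Dominated convergence shows that all four variances vanish in the limit. Moreover, $P(h)\to P(0)=\int(wp)^2$ boundedly. If $\phi^*$ is the true value, (2) gives

$$T_k=\Gamma_k(\phi^*)+P(0)^{-1}\int K_kG+o_p(1).$$

By (13), criterion (5) is $o_p(1)$ at $\phi^*$, and therefore also at its minimizer $\widehat\phi$. For each $k$ this yields

$$W_k^{2\alpha}|\Gamma_k(\widehat\phi)-\Gamma_k(\phi^*)|\le2B_0+o_p(1).$$

By B2 and (4), the open sets $\{\phi:W_k^{2\alpha}|\Gamma_k(\phi)-\Gamma_k(\phi^*)|>2B_0+1\}$ cover $\Phi\setminus\{\phi^*\}$. Finitely many of them cover the complement of any open neighborhood of $\phi^*$. Each contains $\widehat\phi$ with probability tending to zero. ∎

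### A.3 Proof of Theorem 1(b) and (c)

We need a field that can serve either as a trend or as part of the error. It must be bounded and mixing, and must have a prescribed spectrum.

**Lemma 2.** *Let $b\ge0$ be even, integrable and continuous almost everywhere. There is a centered, strictly stationary, mixing field $Z$ with spectral density $b$ and $\sup|Z|\lesssim(\int b)^{1/2}$. If $b=0$ for $|\omega|>W$, then $\sup|\partial^\iota Z|\lesssim W^{|\iota|}(\int b)^{1/2}$. The constants do not depend on $b$.*

*Proof.* We may assume $\int b=1$. Take a real even Schwartz function $\psi$ with $\int\psi^2=1$ and with $\widehat\psi$ supported in $(-1/2,1/2)^d$. Put $\beta=(2\pi)^{-d}\widehat\psi^{\,2}$, so that $\int\beta=1$.

By monotone convergence, the lower Riemann sums of $b$ on dyadic grids tend to $\int b$. Choose finitely many grid cubes whose lower sum exceeds $\frac12\int b$. In each cube, subtract from $b$ a rescaled copy of $\beta$ whose maximum is the infimum of $b$ on that cube. This removes at least a fixed fraction of the mass. The remainder is nonnegative and continuous almost everywhere, so we can iterate. We obtain, almost everywhere,

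$$b(\omega)=\sum_kb_kR_k^d\,\beta\{R_k(\omega-\omega_k)\},\qquad b_k>0,\quad\sum_kb_k=1,\quad R_k\in\{1,2,4,\dots\}.$$

For each $k$, take an independent Poisson process of intensity $b_kR_k^{-d}$. Give each of its points $z$ the scale $R_z=R_k$ and an independent uniform phase $\theta_z$. Put $\rho_z(x)=1+|x-z|/R_z$ and $C_d=\int(1+|x|)^{-d-1}dx$. In the spirit of hard-core thinning, keep $z$ if

$$\sum_{z'\ne z:\ R_{z'}\ge R_z}\rho_{z'}(z)^{-d-1}\le2C_d.$$

By the Slivnyak–Mecke formula [7], this sum has mean at most $C_d$. A point of type $k$ is therefore kept with probability $a_k\ge1/2$. Define

$$Z(x)=\sum_k\ \sum_{z\text{ kept, of type }k}(2/a_k)^{1/2}\,\psi\{(x-z)/R_k\}\cos\{\omega_k\cdot(x-z)+\theta_z\}.$$

Fix $x$ and $T\ge1$. Among the kept points with $\rho_z(x)\le T$, choose one, $z$, of smallest scale. Every other such point $z'$ satisfies $\rho_{z'}(z)\le2T$. Since $z$ was kept, there are at most $1+2C_d(2T)^{d+1}$ such points. The rapid decay of $\psi$ now bounds the series absolutely by a constant.

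Averaging over the phases removes the cross terms. The covariance of $Z$ is thus

$$\sum_kb_k\cos(\omega_k\cdot h)\,(\psi*\psi)(h/R_k)=\int\cos(\omega\cdot h)b(\omega)\,d\omega.$$

An independently marked stationary Poisson process is mixing [7], and $Z$ is a shift-equivariant function of one. If $b$ vanishes for $|\omega|>W$, every term of the series is band-limited to that ball. Bernstein's inequality then gives the derivative bounds. ∎

Suppose that B2 fails for $\phi\ne\phi'$, with spectral densities $f$ and $f'$. Then the nuggets agree. Split $b^\pm=(f'-f)_\pm$ over the sets $\{|\omega|\le1\}$ and $\{2^{j-1}<|\omega|\le2^j\}$, $j\ge1$. The $j$th piece has mass $O(2^{-2j\alpha})$. Apply Lemma 2 independently to all pieces and add the results. By (10), we obtain independent mixing fields $Z^\pm$ with spectral densities $b^\pm$ and $\|Z^\pm\|_\alpha\le L_0$, for a nonrandom $L_0$.

Let $X$ be an independent Gaussian field with spectral density $\min(f,f')$ and the common nugget. Then

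$$Z^++(X+Z^-)=Z^-+(X+Z^+).$$

The left side is a trend plus an independent error with parameter $\phi$. The right side is a trend plus an independent error with parameter $\phi'$. Both errors satisfy B1, since $Z^\pm$ are bounded and mixing and the covariance of $X$ tends to zero.

Suppose that an estimator were consistent for every fixed trend of norm at most $L_0$. Condition on the trend and apply dominated convergence. On these data the estimator would converge in probability to both $\phi$ and $\phi'$, which is impossible. This proves (b).

For (c), take any $\phi\ne\phi'$ and apply Lemma 2 directly to $b^\pm$. Add to $Z^\pm$ independent random signs multiplied by $\{\tau(\phi')-\tau(\phi)\}_\pm^{1/2}$, and give $X$ the smaller nugget. A bounded array $Z$ on $\mathbb Z^d$ is interpolated by $\sum_xZ(x)\chi(\cdot-x)$, whose $\alpha$-norm is $O(\sup|Z|)$. The same contradiction follows. ∎

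### A.4 Proof of Theorem 2

Let $I=[1/2,1]$. The first lemma shows that the offset does not absorb the parameters.

**Lemma 3.** *There is $t_0\in(0,1]$ such that, for $t\le t_0$, every function $u=\gamma(t\,\cdot;\phi')-\gamma(t\,\cdot;\phi)+\pi$ with $\phi,\phi'\in\Phi$ and $\pi\in\mathcal P$ satisfies*

$$\max_rt^{\kappa_r}|\phi'_r-\phi_r|+\|u\|_{C^1(I)}\lesssim\|u\|_{L^2(I)}.$$

*Proof.* Let $\kappa=\kappa_r>0$ and $b_t(\omega)=t^{-d-\kappa}(\partial f/\partial\phi_r)(\omega/t)$. Then $|\partial^\iota b_t|\lesssim|\omega|^{-d-\kappa-|\iota|}$. Let $\Theta$ be the Taylor polynomial of $1-\cos$ of degree $2q$. Modulo $\mathcal P$, the function $t^{-\kappa}\partial\gamma(ta;\phi)/\partial\phi_r$ equals

$$u_{r,t}(a)=2\int\{1-\cos(a\omega_1)-\chi(\omega)\Theta(a\omega_1)\}\,b_t(\omega)\,d\omega.$$

Write the expression in braces as $\chi(1-\cos-\Theta)+(1-\chi)(1-\cos)$. The first part is compactly supported, and both it and its $a$-derivative are $O(|\omega|^{2q+2})$. The second part contributes a constant and the Fourier transform of the symbol $(1-\chi)b_t$. Thus $u_{r,t}$ is bounded in $C^1(I)$.

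As $t\to0$, dominated convergence gives $u_{r,t}\to u_r$ uniformly on $I\times\Phi$. Here $u_r$ is the same integral with $c_r|\omega|^{-d-\kappa}$ in place of $b_t$. Substituting $\omega\mapsto\omega/a$ and differentiating gives, for $a>0$,

$$au_r'(a)-\kappa u_r(a)=2c_r\int\omega\cdot\nabla\chi(\omega)\,\Theta(a\omega_1)|\omega|^{-d-\kappa}d\omega\in\mathcal P.$$

Modulo $\mathcal P$, therefore, $u_r=A_ra^\kappa\log a$ if $\kappa$ is an even integer, and $u_r=A_ra^\kappa$ otherwise. The central difference of $u_r$ of order $2q+2$ at zero is a nonzero multiple of $\int\sin^{2q+2}(\omega_1/2)|\omega|^{-d-\kappa}d\omega$. Hence $A_r\ne0$. For a nugget, put $u_{1,t}=u_1=2$. Since the exponents are distinct, the $u_r$ are linearly independent modulo $\mathcal P$ on $I$.

Integrating along the segment from $\phi$ to $\phi'$ gives $u=\sum_rt^{\kappa_r}(\phi_r'-\phi_r)\bar u_r+\pi'$, with $\pi'\in\mathcal P$. Each $\bar u_r$ is bounded in $C^1(I)$ and is uniformly close to $u_r$ for small $t$. So $\|u\|_{L^2(I)}$ controls all coefficients of this expansion, and they in turn control $\|u\|_{C^1(I)}$. ∎

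The second lemma shows that the offset does absorb the trend. For real $a$, let $\bar P(a)$ and $\bar G(a)$ be the integrals of $P(ae)$ and $G(ae)$ over unit vectors $e$. Put $b=(t/\ell)^{2\alpha}$.

**Lemma 4.** *For large $n$ and $t\le1$, there is $\pi_g\in\mathcal P$ with $|\bar G(ta)/\bar P(ta)-\pi_g(a)|\lesssim b$ for $|a|\le1$.*

*Proof.* Since $\ell\le N$, the functions in (3) satisfy $\|A(\ell\,\cdot)\|_\alpha\lesssim1$. Evaluate (3) at $h=ae$, and take a difference in $a$ of order $2\bar\alpha$ and step $s>0$. Moving half of the differences onto $A$ gives

$$n^{-1}\int\Delta_{-se}^{\bar\alpha}A(x)\,\Delta_{se}^{\bar\alpha}B(x+ae)\,dx=O\{(s/\ell)^{2\alpha}\}. \tag{14}$$

Thus $\bar G(\ell\,\cdot)$ and $\bar P(\ell\,\cdot)$ are bounded in $\|\cdot\|_{2\alpha}$.

For large $n$, $\bar P$ takes values in a fixed compact subset of $(0,\infty)$ on $[-1,1]$. Choose a smooth $\Psi$ with $\Psi(z)=1/z$ on that subset. Then $\{\bar G\,\Psi(\bar P)\}(\ell\,\cdot)$ is bounded in $\|\cdot\|_{2\alpha}$. Whitney's inequality approximates $\bar G/\bar P$ on $[-t,t]$, within $O(b)$, by a polynomial of degree at most $2q+1$. Because $\bar G/\bar P$ is even and vanishes at zero, the odd and constant terms may be removed. ∎

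*Proof of (a).* We may assume $nt^d\ge1$, since (9) otherwise follows from the boundedness of $\Phi$. Put $S=t^{\kappa_1}+b$.

For $|h|\le t$ we have $(\Delta_hg)^2\lesssim S$. Indeed, if $2\alpha\le\kappa_1$, then $\alpha<1$ and the bound $b$ applies. Otherwise $\kappa_1/2<\min(\alpha,1)$, and the bound $t^{\kappa_1}$ applies. Lemma 4 then gives $|\pi_g|\lesssim S$ on $I$.

For a function $u$ on $I$, extended by zero, define

$$U(u)=\frac1{(n-1)t^d}\sum_{i\ne j}w_iw_j\,u(a_{ij}/t),$$

$$V(u)=\frac1{(n-1)t^d}\sum_{i\ne j}w_iw_j\,u(a_{ij}/t)\{s_{ij}-\gamma(a_{ij};\phi)-\pi_g(a_{ij}/t)\}.$$

Then $EU(u)=\int_Iu(a)\bar P(ta)a^{d-1}da$. For $|u|\le1$, (2) and Lemma 4 give $|EV(u)|\lesssim b$.

Apply Lemma 1 with $K(h)=t^{-d}u(|h|/t)$, separately to the marks $1$, $(\Delta_h\epsilon)^2-\gamma$, $2\Delta_hg\,\Delta_h\epsilon$ and $(\Delta_hg)^2-\pi_g$. By B4 and (11), for $|u|\le1$,

$$\operatorname{var}U(u)\lesssim\frac1{nt^d},\qquad EV(u)^2\lesssim b^2+\frac{S^2}{nt^d}\lesssim b^2+\frac{t^{2\kappa_1-d}}n. \tag{15}$$

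For $u\in C^1(I)$, write $u=u(1/2)+\int_Iu'(z)1_{(z,1]}\,dz$. It follows that $|V(u)|\le\|u\|_{C^1}V^*$, where

$$V^*=|V(1)|+\int_I|V(1_{(z,1]})|\,dz.$$

Define $U^*$ in the same way from $U-EU$. The second moments of $U^*$ and $V^*$ obey the respective bounds in (15).

Let $(\widehat\phi,\widehat\pi)$ minimize (6), and put $\widehat u=\gamma(t\,\cdot;\widehat\phi)-\gamma(t\,\cdot;\phi)+\widehat\pi(t\,\cdot)-\pi_g$. Comparison with $(\phi,\pi_g(\cdot/t))$ gives $U(\widehat u^{\,2})\le2V(\widehat u)$. By Lemma 3, there are constants $c,C>0$ with

$$(c-CU^*)\|\widehat u\|_{L^2}^2\le CV^*\|\widehat u\|_{L^2}.$$

On the event $\{U^*\le c/(2C)\}$, Lemma 3 now gives $|\widehat\phi_r-\phi_r|\lesssim t^{-\kappa_r}V^*$. The complementary event has probability $O\{(nt^d)^{-1}\}$, which is $O(t^{2\kappa_1-2\kappa_r-d}/n)$. Since $\Phi$ is bounded, (9) follows. The stated rates follow on using $\ell^{-4\alpha}\le Q/n$.

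*Proof of (b).* We have $ES_k=P_k\gamma(k;\phi)+G_k$, where $G_k$ is the lattice analogue of $G(ku)$. It is even in $k$, and $G_0=0$. Summation by parts, as in (14), shows that its differences of order $2q+2$ are $O(\ell^{-2\alpha})$. Newton interpolation and symmetrization give $\pi_g\in\mathcal P$ with $|G_k-\pi_g(k)|\lesssim\ell^{-2\alpha}$ for $1\le k\le m$.

By B4 and (11), $\operatorname{var}S_k\lesssim1/n$. The residual vector at $(\phi,\pi_g)$ therefore has mean squared norm $O(Q/n)$. The fitted vectors at $(\widehat\phi,\widehat\pi)$ and at $(\phi,\pi_g)$ differ by at most twice its norm. Since $P_k\to\int w^2$ and $\gamma(k;\cdot)$ is Lipschitz, (7) bounds this difference below by a multiple of $|\widehat\phi-\phi|$ for large $n$. ∎

### A.5 Proof of Theorem 3

Put $\kappa=\kappa_r$ and $\delta=c(Q^{e_r}/n)^{1/2}$. The small constant $c$ is chosen last, and implicit constants do not depend on it. Choose $\phi,\phi'\in\Phi$ differing only in that $\phi_r'=\phi_r+\delta$. Let $D=C(\cdot\,;\phi')-C(\cdot\,;\phi)$.

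We construct priors on $\mathcal G(\alpha,L,\ell)$ under which the laws of the data at $\phi$ and $\phi'$ are within $1/2$ in total variation. Le Cam's two-point argument then bounds the risk below by $\delta^2/16$.

Let $\Sigma$ be the error covariance matrix at $\phi$, given the sites. For an even function $H$, write $[H]=\{H(x_i-x_j)\}_{i,j}$, and let $\|H\|_\Sigma$ be the Frobenius norm of $\Sigma^{-1/2}[H]\Sigma^{-1/2}$. The Gaussian entropy formula and Pinsker's inequality give, for any $\Sigma_0\succeq\Sigma$,

$$\operatorname{TV}\{\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_0+[H])\}\le2\|H\|_\Sigma. \tag{16}$$

If $Q=1$, take $g=0$. By B3, the eigenvalues of $\Sigma^{-1/2}[D]\Sigma^{-1/2}$ are $O(\delta)$. Hence $\|D\|_\Sigma\lesssim c$, and we are done. Assume from now on that $Q=n\ell^{-4\alpha}>1$.

Fix an integer $k>\max(1,4/\eta)$. Let $\xi$ be a bounded variable with the first $2k-1$ moments of a standard normal; Gauss–Hermite quadrature provides one. Moment matching is borrowed from the lower bounds for independent errors in [17, 20]. Steps 1–3 treat scattered sites.

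**Step 1: the priors.** Choose $t=2^{-J}\le1$ within a factor of two of $Q^{-1/(d+4\alpha-2\kappa_1)}$ if $\kappa<2\alpha$, and of $n^{-1/d}$ otherwise. In both cases,

$$t^{-d}\lesssim n,\qquad\sqrt n\,\delta\,t^{\kappa-\kappa_1+d/2}\lesssim c,\qquad\delta2^{-j\kappa}\lesssim c\,\ell^{-2\alpha}2^{-2j\alpha}\quad(0\le j\le J). \tag{17}$$

If $\kappa>0$, the spectral density of $D/\delta$ is a symbol of index $\kappa$. Decompose it by the partition of unity $\chi(\omega)$, $\chi(2^{-j}\omega)-\chi(2^{1-j}\omega)$, $j\ge1$. This gives

$$D(h)=\delta\sum_{j\ge0}2^{-j\kappa}F_j(2^jh).$$

The $F_j$ are even, bounded in the Schwartz space, and have Fourier support in the unit ball. Fix one more such function $F_*$ with $F_*(0)=1$, and put $A_J=\sum_{j>J}2^{-(j-J)\kappa}F_j(0)=O(1)$. If $\kappa=0$, then $D=\delta1\{h=0\}$, and we put $F_j=0$ and $A_J=1$.

Set $\widetilde F_j=F_j$ for $j<J$, and $\widetilde F_J=F_J+A_JF_*$. The remainder $H=D-\delta\sum_{j\le J}2^{-j\kappa}\widetilde F_j(2^j\cdot)$ satisfies

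$$H(0)=0,\qquad H(h)=\delta\sum_{j>J}2^{-j\kappa}F_j(2^jh)-\delta t^\kappa A_JF_*(h/t)\quad(h\ne0). \tag{18}$$

Let $\widehat\zeta=\chi(\cdot/2)$ and $\psi_j^\pm=(\zeta\pm\widetilde F_j)/2$. Then $\psi_j^+*\psi_j^+-\psi_j^-*\psi_j^-=\zeta*\widetilde F_j=\widetilde F_j$. With independent copies $\xi_{jz}$ of $\xi$, define

$$Z^\pm(x)=\delta^{1/2}\sum_{j=0}^J2^{-j\kappa/2}\sum_{z\in\mathbb Z^d}\xi_{jz}\,\psi_j^\pm(2^jx-z).$$

By (10) and (17), $Z^\pm\in\mathcal G(\alpha,L,\ell)$ for small $c$. We use the trend $Z^+$ at $\phi$ and the trend $Z^-$ at $\phi'$.

For $\psi=\psi_j^\pm$, the function $z\mapsto\psi(x-z)\psi(x'-z)$ has Fourier support in a ball of radius $4<2\pi$. By Poisson summation, its sum over $\mathbb Z^d$ equals $(\psi*\psi)(x-x')$. The two covariance matrices of the data therefore differ by exactly $[H]$.

**Step 2: normal coefficients.** Suppose for the moment that the $\xi_{jz}$ are standard normal. By (16) and (17), the distance between the two laws is $O(c)$ once we show that

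$$E\|H\|_\Sigma\lesssim\sqrt n\,\delta\,t^{\kappa-\kappa_1+d/2}. \tag{19}$$

If $\kappa_1=0$, the eigenvalues of $\Sigma$ are bounded below. By (18), $H(0)=0$ and $|H(h)|\lesssim\delta t^\kappa(1+|h|/t)^{-d}$. Hence $E\|H\|_\Sigma^2\lesssim n\int H^2\lesssim n\delta^2t^{2\kappa+d}$, as required.

If $\kappa_1>0$, close sites make $\Sigma$ nearly singular, and we use a rank bound instead. For $\rho\in2^{\mathbb Z}$ put $H_\rho(h)=H(h)\{\chi(h/\rho)-\chi(2h/\rho)\}$. Because $H(0)=0$, we have $H=\sum_\rho H_\rho$ everywhere. We claim that, for $\rho/4\le|h|\le\rho$ and each $\iota$,

$$\rho^{|\iota|}|\partial^\iota H(h)|\lesssim\Lambda_\rho:=\delta t^\kappa\min\{(\rho/t)^{\kappa_1},(\rho/t)^{-2d}\}.$$

For $\rho\ge t$, this follows from (18) and rapid decay. For $\rho<t$, subtract from each term of (18) its value at zero; these values sum to zero. Each term is even, so the left side is at most a constant times

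$$\delta\sum_{j\ge J}2^{-j\kappa}\min\{(2^j\rho)^2,1\}\lesssim\delta t^{\kappa-\kappa_1}\rho^{\kappa_1}.$$

The last inequality uses $\kappa\ge\kappa_1$ and $0<\kappa_1<2$. This proves the claim.

Integration by parts now gives $|\widehat H_\rho(\omega)|\lesssim\Lambda_\rho\rho^d(1+\rho|\omega|)^{-d-2}$. Comparing quadratic forms through their spectral representations, we obtain

$$\|\Sigma^{-1/2}[H_\rho]\Sigma^{-1/2}\|_{\rm op}\lesssim\sup_\omega\frac{|\widehat H_\rho(\omega)|}{f(\omega;\phi)}\lesssim\Lambda_\rho\,\rho^{-\kappa_1}\max(1,\rho)^{d+\kappa_1}.$$

Row $i$ of $[H_\rho]$ is zero unless another site lies within distance $\rho$ of $x_i$. The expected rank is therefore $O(n\rho^d)$. A Frobenius norm is at most the operator norm times the square root of the rank. Since $t\le1$,

$$E\|H\|_\Sigma\lesssim\sqrt n\sum_\rho\Lambda_\rho\,\rho^{d/2-\kappa_1}\max(1,\rho/t)^{d+\kappa_1}=\sqrt n\,\delta t^{\kappa-\kappa_1+d/2}\sum_\rho\min(\rho/t,t/\rho)^{d/2}.$$

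The last sum is bounded, which proves (19).

**Step 3: bounded coefficients.** We use Lindeberg's replacement method under either hypothesis, with $\Sigma$ now denoting its error covariance. Let $u_{jz}\in\mathbb R^n$ be the vector that multiplies $\xi_{jz}$ in the data.

For any Borel set $\mathcal A$, differentiation of the normal density shows that $s\mapsto\Pr(su+\epsilon\in\mathcal A)$ has $2k$th derivative $O\{(u^{\rm T}\Sigma^{-1}u)^k\}$. By Taylor's formula, replacing $\xi_{jz}$ by a normal variable changes the conditional law by $O\{(u_{jz}^{\rm T}\Sigma^{-1}u_{jz})^k\}$ in total variation. These bounds may be summed over all coefficients. Indeed, the tails of the series tend to zero in probability, and convolution with the error law makes them negligible in total variation.

Let $d_{jz}$ be the distance from $2^{-j}z$ to $\Omega$. We claim that

$$E(u_{jz}^{\rm T}\Sigma^{-1}u_{jz})^k\lesssim\delta^k(1+d_{jz})^{-d-1}. \tag{20}$$

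If $\kappa_1=0$, the quadratic form is at most a constant times

$$\delta(1+d_{jz})^{-d-1}\sum_i(1+|x_i-2^{-j}z|)^{-d-1}.$$

The sum has independent terms in $[0,1]$ and a bounded mean, so its $k$th moment is bounded.

If $\kappa_1>0$, let $Y$ be a Schwartz function whose values at the sites form the vector $u$. Fourier inversion and Cauchy–Schwarz give $(a^{\rm T}u)^2\lesssim a^{\rm T}\Sigma a\int|\widehat Y|^2/f$ for all $a\in\mathbb R^n$. Hence $u^{\rm T}\Sigma^{-1}u$ is bounded by a multiple of the squared Sobolev norm of $Y$ of order $(d+\kappa_1)/2$.

Take $Y=\delta^{1/2}2^{-j\kappa/2}\psi_j^\pm(2^j\cdot-z)$, multiplied by a cutoff with bounded derivatives that equals $1$ on $\Omega$ and vanishes beyond distance $1$. Its squared Sobolev norm of order $s\ge0$ is $O\{\delta2^{j(2s-d-\kappa)}(1+d_{jz})^{-d-1}\}$. This follows from Leibniz's rule for integer $s$, and from interpolation otherwise. As $\kappa\ge\kappa_1$, (20) follows.

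Summing (20) over $z$ and $j\le J$ gives $O(nt^{-d}\delta^k)=O(n^{2-k\eta/2})=o(1)$. With Step 2, the total distance is $O(c)+o(1)$, which is below $1/2$ for small $c$ and large $n$.

**Step 4: the lattice.** Here $\delta=c\,\ell^{-2\alpha}$ and $\sum_{h\in\mathbb Z^d}|D(h)|\lesssim\delta$. On $\mathbb Z^d$, put $\psi^\pm=(1_{\{0\}}\pm D/\delta)/2$ and $Z^\pm(x)=\delta^{1/2}\sum_z\xi_z\psi^\pm(x-z)$. Interpolate these arrays as in Appendix A.3. By (10), the resulting trends lie in $\mathcal G(\alpha,L,\ell)$ for small $c$.

The covariances of $Z^+$ and $Z^-$ differ by $D$, so with normal coefficients the two data laws coincide. The eigenvalues of $\Sigma$ are bounded below, because $f$ is bounded below on $[-\pi,\pi]^d$. The coefficient vectors satisfy $|u_z|^2\lesssim\delta$ and $\sum_z|u_z|^2\lesssim n\delta$. The replacement of Step 3 therefore costs $O(n\delta^k)=o(1)$. ∎

### A.6 Condition (7) for the Matérn family

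Consider the compact set of triples $(\phi,\phi',z)$ with $|z|=1$ and $\phi'-\phi=|\phi'-\phi|z$. On this set, define

$$F_k=\int_0^1z\cdot\nabla_\phi\gamma\{k;\phi+s(\phi'-\phi)\}\,ds,\qquad k\ge1.$$

We have $\gamma(k)=2\tau+2\sigma^2\{1-M(\lambda k)\}$, where $M$ is the Matérn correlation. As $x\to\infty$, $M(x)$ is asymptotic to a multiple of $x^{\nu-1/2}e^{-x}$, and $M'(x)/M(x)\to-1$. Thus the sequence $\gamma(k)$ determines the parameters, and the sequences $1$, $M(\lambda k)$ and $kM'(\lambda k)$ are linearly independent.

It follows that $(F_k)$ is a nonzero bounded sequence, whether or not $\phi=\phi'$. It cannot agree with an element of $\mathcal P$ at every $k$. Since $\mathcal P$ is finite-dimensional, $(F_k)_{k\le m}$ has positive distance from $\mathcal P$ for some $m$. This distance is continuous in the triple and nondecreasing in $m$. Compactness gives a common $m$ and a common positive lower bound, which is (7). ∎
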